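\documentclass[leqno]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Preconditioners of arbitrary order for the delay Lyapunov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jarlebring and Poloni solve the delay Lyapunov equation of the system $\dot x(t)=A_0x(t)+A_1x(t-\tau)$ by GMRES with a T-Sylvester preconditioner. They prove that the preconditioned operator is within $O(\|A_1\|)$ of the identity, with a constant that is exponential in $\tau\|A_0\|$. We construct a sequence of preconditioners $P_m$ which starts from theirs when $A_0$ is Hurwitz. For every exponentially stable system and all sufficiently large $m$, the distance to the identity is at most $C\beta^{m+1}/(m+1)!$, where $\beta=\tau\|A_1\|\max_{[0,\tau]}\|\exp(tA_0)\|$. No smallness of $A_1$ is required. The constant $C$ depends on $\tau$, $\|A_1\|$, the decay constants of the system and the norm of the symmetric part of $A_0$, but not otherwise on $A_0$ or on the dimension $n$. The exponent and the factorial are sharp. In contrast, we exhibit stable systems with all these parameters fixed on which T-Sylvester preconditioned GMRES needs at least $n/2$ iterations. When $P_m$ is used as a direct method, the dependence on the symmetric part of $A_0$ disappears. A variant handles stable systems with $p$ commensurate delays in $O(pn^3(1+\beta))$ operations of exact arithmetic, up to logarithmic factors in $\|A_0\|$, the accuracy and the decay constants.
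\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $A_0,A_1\in\RR^{n\times n}$ and $\tau>0$, and consider the time-delay system
\begin{equation}\label{eq:tds}
\dot x(t)=A_0x(t)+A_1x(t-\tau).
\end{equation}
Given a symmetric matrix $W$, the associated delay Lyapunov equation asks for a continuous matrix function $U$ with
\begin{subequations}\label{eq:dlyap}
\begin{align}
U'(t)&=U(t)A_0+U(t-\tau)A_1,\quad t>0,\label{eq:dde}\\
U(-t)&=U(t)^T,\label{eq:sym}\\
-W&=U(0)A_0+A_0^TU(0)+U(\tau)^TA_1+A_1^TU(\tau).
\end{align}
\end{subequations}
Its solution is used to build Lyapunov--Krasovskii functionals \cite{Kha}, to evaluate $\mathcal H_2$-norms \cite{JVM} and to reduce models \cite{JDM}.

The fundamental matrix $K$ solves \eqref{eq:tds} with $K(0)=I$ and $K(t)=0$ for $t<0$. The system is exponentially stable if there are $M\ge1$ and $\alpha>0$ such that
\begin{equation}\label{eq:stab}
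\|K(t)\|\le M\exp(-\alpha t),\quad t\ge0.
\end{equation}
In this case \eqref{eq:dlyap} has the unique solution \cite{Kha}
\begin{equation}\label{eq:Uint}
U(t)=\int_0^\infty K(\sigma)^TWK(\sigma+t)\,d\sigma .
\end{equation}

The classical matrix exponential formula for $U$ \cite{Pli,Kha} requires $O(n^6)$ operations. Jarlebring and Poloni \cite{JP} avoid this cost by writing \eqref{eq:dlyap} as a linear system $L_c(X)=-W$ for $X=U(\tau/2)$ and applying a Krylov method such as GMRES \cite{SS}. Their preconditioner inverts the operator $\tilde L_c$ obtained for $A_1=0$, which amounts to solving a T-Sylvester equation. Their main result \cite[Theorem~7]{JP} states that
\begin{equation}\label{eq:old}
\frac{\|\tilde L_c^{-1}(L_c(X))-X\|_F}{\|X\|_F}=O(\|A_1\|)
\end{equation}
if \eqref{eq:tds} is exponentially stable and no two eigenvalues of $A_0$ add up to zero. The constant produced by the proof contains the factor $\exp(2\tau\|A_0\|)$. Convergence is therefore guaranteed only for very small $A_1$, and the guarantee is lost when $A_0$ comes from a refined discretization of a partial differential equation.

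Later work has mainly discretized the delay. Michiels and Zhou \cite{MZ} combine spectral collocation with a Krylov method, for arbitrary delays and $W$ of low rank, and they observe algebraic convergence of the discretization. Provoost and Michiels observe super-geometric convergence of the $\mathcal H_2$-norm for a Lanczos tau method with one delay \cite{PM1}, and prove convergence under assumptions on the discretization \cite{PM2}. Reis \cite{Reis} obtains convergent approximations of the Gramians from an operator ADI iteration. We are not aware of an improvement of \eqref{eq:old}, nor of a proved convergence rate for these methods which is uniform in $\|A_0\|$.

This paper replaces \eqref{eq:old} by a bound of arbitrary order that applies to every exponentially stable system. Throughout we write $h=\tau/2$ and
\begin{equation}\label{eq:const}
\begin{gathered}
\omega=\tfrac12\|A_0+A_0^T\|,\qquad
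\mu=\max_{0\le t\le\tau}\|\exp(tA_0)\|,\qquad
\beta=\mu\tau\|A_1\|,\\
\gamma=\frac{M}{1-\exp(-\alpha\tau)},\qquad
\kappa=M(1+\tau\|A_1\|)\exp\bigl(h(\omega+\|A_1\|)\bigr).
\end{gathered}
\end{equation}
Note that $1\le\mu\le M$, because $K(t)=\exp(tA_0)$ on $[0,\tau]$. We construct preconditioners $P_m$, with $P_0=\tilde L_c^{-1}$ when $A_0$ is Hurwitz, such that
\begin{equation}\label{eq:new}
\frac{\|P_m(L_c(X))-X\|_F}{\|X\|_F}\le 6\kappa\gamma\,\frac{\beta^{m+1}}{(m+1)!}
\qquad\text{if}\quad \gamma\,\frac{\beta^{m+1}}{(m+1)!}\le\frac12 .
\end{equation}
The condition holds for all large $m$, whatever the size of $A_1$ and whether or not $A_0$ is Hurwitz. The exponential dependence on $\|A_0\|$ is replaced by a dependence on $\omega$, which equals $1$ on every grid for the wave equation studied in \cite{JP}, in energy coordinates. For parabolic problems $\omega$ is large. In that case we apply $P_m$ just once, to $-W$, and obtain the relative error bound \eqref{eq:new} without the factor $\kappa$.

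Section~\ref{sec:reform} derives an exact error formula for a general class of preconditioners. In Section~\ref{sec:alg} we define $P_m$, show how to apply it and prove \eqref{eq:new}. We also prove there that no result of this kind holds for the T-Sylvester preconditioner, and we give a direct method for commensurate delays whose cost is almost linear in their number. Section~\ref{sec:ex} discusses sharpness and the wave equation.

Several ingredients are known. An approximate fundamental matrix is substituted into \eqref{eq:Uint} in \cite{MZ}. Ours comes from the Dyson--Phillips series \cite{EN} and the method of steps \cite{HVL}; truncations of the same type are used as difference schemes, for commuting coefficients, in \cite{CGMR}. For the linear algebra we rely on Van Loan's integration formula \cite{VL}, Smith's doubling \cite{Smi} and displacement structure \cite{KS}. Exponentials of block triangular Toeplitz matrices are computed by evaluation at roots of unity in \cite{BDLM}.

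We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Linear operators on matrices carry the norm induced by $\|\cdot\|_F$. For a matrix function $f$ we set $\|f\|_1=\int\|f(t)\|\,dt$, $\|f\|_\infty=\sup_t\|f(t)\|_F$ and $\hat f(s)=\int_\RR f(t)\exp(-st)\,dt$ for $s\in i\RR$. Convolution is denoted by $*$. Operation counts refer to exact arithmetic. As is customary, we charge $O(k^3)$ operations for a dense Stein equation of order $k$, and for the exponential of a matrix of order $k$ and norm $O(1)$.

\section{Reformulation of the inverse operator}\label{sec:reform}
We first recall the operator of \cite{JP}. Fix a real $c\ne0$. For $X\in\RR^{n\times n}$ let $Z_1,Z_2$ solve
\begin{equation}\label{eq:Z}
Z_1'=Z_1A_0+Z_2^TA_1,\qquad Z_2'=-Z_1^TA_1-Z_2A_0,\qquad Z_1(0)=Z_2(0)=X.
\end{equation}
With $U_0=Z_2(h)$ and $U_\tau=Z_1(h)$, the operator is
\begin{equation}\label{eq:L}
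L_c(X)=U_0^T(A_0-cI)+(A_0^T+cI)U_0+U_\tau^TA_1+A_1^TU_\tau .
\end{equation}
For any matrix $R$ we put $R_+=(R+R^T)/2$ and $R_-=(R-R^T)/(2c)$. If $R=L_c(X)$, then
\begin{equation}\label{eq:Rpm}
R_+=U_0^TA_0+A_0^TU_0+U_\tau^TA_1+A_1^TU_\tau,\qquad R_-=U_0-U_0^T.
\end{equation}

To every $X$ we attach a function $U_X$ on the real line. We set $U_X(h+t)=Z_1(t)$ and $U_X(h-t)=Z_2(t)$ for $0\le t\le h$, we impose \eqref{eq:sym} for $t>0$, and we continue beyond $\tau$ by \eqref{eq:dde}. The equations \eqref{eq:Z} say exactly that \eqref{eq:dde} also holds on $(0,\tau)$. The function $U_X$ has a jump of size $R_-$ at zero. Under \eqref{eq:stab} it decays exponentially, and
\begin{equation}\label{eq:kappa}
\|U_X\|_\infty\le\kappa\|X\|_F ;
\end{equation}
see Lemma~\ref{lem:growth} in \ref{app:tech}.

Let $D(s)=sI-A_0-\exp(-s\tau)A_1$, so that $\hat K=D^{-1}$. The next formula is classical when $R_-=0$. A preconditioner acts on nonsymmetric matrices, so we need the general case.

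\begin{lemma}\label{lem:transform}
Assume \eqref{eq:stab} and let $R=L_c(X)$. Then
\[
\hat U_X(s)=-\hat K(-s)^T(R_++sR_-)\hat K(s),\qquad s\in i\RR .
\]
\end{lemma}
\begin{proof}
Define
\begin{gather*}
F(s)=\int_0^\infty U_X(t)\exp(-st)\,dt,\qquad
B(s)=\int_0^\tau U_X(t-\tau)\exp(-st)\,dt,\\
\Phi(s)=U_0+B(s)A_1 .
\end{gather*}
Multiplying \eqref{eq:dde} by $\exp(-st)$ and integrating over $(0,\infty)$ gives $FD=\Phi$. Since $\hat U_X(s)=F(s)+F(-s)^T$, we get
\begin{equation}\label{eq:DUD}
D(-s)^T\hat U_X(s)D(s)=D(-s)^T\Phi(s)+\Phi(-s)^TD(s).
\end{equation}
By \eqref{eq:sym}, $B(-s)^T=\exp(s\tau)\int_0^\tau U_X(t)\exp(-st)\,dt$. The same integration over $(0,\tau)$ therefore gives
\[
B(-s)^T(sI-A_0)=\exp(s\tau)\Phi(s)-U_\tau .
\]
It follows that
\[
\Phi(-s)^TD(s)=U_0^T(sI-A_0)-A_1^TU_\tau+\exp(s\tau)A_1^T\Phi(s)-\exp(-s\tau)\Phi(-s)^TA_1 .
\]
The other term in \eqref{eq:DUD} is obtained by transposing and replacing $s$ by $-s$. In the sum, the terms containing $\Phi$ cancel. What remains is $-R_+-sR_-$, by \eqref{eq:Rpm}.
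\end{proof}

\begin{definition}\label{def:adm}
A function $\tilde K:\RR\to\RR^{n\times n}$ is \emph{admissible} if it vanishes for $t<0$, is absolutely continuous on $[0,\infty)$ with $\tilde K(0)=I$, and both $\tilde K$ and its pointwise derivative $\tilde K'$ are integrable. Its \emph{defect} is
\[
\rho(t)=A_0\tilde K(t)+A_1\tilde K(t-\tau)-\tilde K'(t).
\]
For $R\in\RR^{n\times n}$ and $t\ge0$ we set
\begin{equation}\label{eq:P}
P_{\tilde K}(R;t)=-\int_0^\infty\tilde K(\sigma)^T\bigl(R_+\tilde K(\sigma+t)+R_-\tilde K'(\sigma+t)\bigr)\,d\sigma .
\end{equation}
\end{definition}

\begin{theorem}[Error formula]\label{thm:error}
Assume \eqref{eq:stab}. Let $\tilde K$ be admissible with defect $\rho$, and let $\check\rho(t)=\rho(-t)^T$. Then, for every $X$ and on $t\ge0$,
\begin{equation}\label{eq:error}
P_{\tilde K}(L_c(X);\cdot)=U_X-\check\rho*U_X-U_X*\rho+\check\rho*U_X*\rho .
\end{equation}
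In particular,
\begin{equation}\label{eq:errorbound}
\|P_{\tilde K}(L_c(X);t)-U_X(t)\|_F\le\bigl((1+\|\rho\|_1)^2-1\bigr)\|U_X\|_\infty .
\end{equation}
\end{theorem}
\begin{proof}
Let $R=L_c(X)$, and let $H$ be the transform of $\tilde K$. The transform of $\tilde K'$ is $sH-I$. Hence $\hat\rho=I-DH$, that is, $H=\hat K(I-\hat\rho)$.

For $t\in\RR$, let $\tilde U(t)$ be the right-hand side of \eqref{eq:P} minus $\tilde K(-t)^TR_-$. This function is integrable and equals $P_{\tilde K}(R;t)$ for $t>0$. Its transform is
\begin{multline*}
-H(-s)^T\bigl(R_+H(s)+R_-(sH(s)-I)\bigr)-H(-s)^TR_-\\
=-H(-s)^T(R_++sR_-)H(s).
\end{multline*}
By Lemma~\ref{lem:transform} this equals $(I-\hat\rho(-s))^T\hat U_X(s)(I-\hat\rho(s))$, which is the transform of the right-hand side of \eqref{eq:error}. So \eqref{eq:error} holds for almost all $t>0$. It holds for all $t\ge0$ because both sides are continuous there. The bound follows from $\|ABC\|_F\le\|A\|\|B\|_F\|C\|$.
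\end{proof}

The function $K$ has defect zero, and $U_X(h)=X$. This gives an explicit inverse.

\begin{corollary}\label{cor:inv}
Under \eqref{eq:stab}, $L_c$ is invertible and $L_c^{-1}(R)=P_K(R;h)$. If $L_c(X)=-W$ with $W$ symmetric, then $U_X$ is the solution \eqref{eq:Uint}.
\end{corollary}

\section{Algorithm}\label{sec:alg}
By Theorem~\ref{thm:error}, a good preconditioner is obtained from an admissible function with small defect for which \eqref{eq:P} can be evaluated. We treat $A_0$ exactly, so that it does not appear in the defect. Define
\begin{equation}\label{eq:E}
E_0(t)=\exp(tA_0),\qquad E_j(t)=\int_0^t\exp((t-\sigma)A_0)A_1E_{j-1}(\sigma)\,d\sigma,\quad j\ge1 .
\end{equation}

\begin{definition}[Preconditioner of order $m$]\label{def:Pm}
For $m\ge0$, let $G_k=0$ for $k<0$, let $G_0=I$, and let
\[
G_{k+1}=\sum_{j=0}^mE_j(\tau)G_{k-j},\qquad k\ge0 .
\]
For integers $k$ and $0\le\sigma<\tau$, put
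\[
K_m(k\tau+\sigma)=\sum_{j=0}^mE_j(\sigma)G_{k-j}.
\]
If $K_m$ is admissible, we define $P_m(R)=P_{K_m}(R;h)$.
\end{definition}

The recurrence makes $K_m$ continuous on $[0,\infty)$, with $K_m(k\tau)=G_k$. Thus $K_m$ is admissible whenever $\sum_k\|G_k\|<\infty$. We have $K_0(t)=\exp(tA_0)$ for $t\ge0$. If $A_0$ is Hurwitz, Corollary~\ref{cor:inv} applied to the system with $A_1=0$ shows that $P_0=\tilde L_c^{-1}$.

\subsection{Action of $P_m$}\label{sec:action}
We use the following matrices, with $m+1$ block rows:
\[
\cB=\begin{bmatrix}A_0&A_1&&\\&\ddots&\ddots&\\&&\ddots&A_1\\&&&A_0\end{bmatrix},\quad
\cC=\begin{bmatrix}E_0(\tau)&\cdots&\cdots&E_m(\tau)\\I&0&&\\&\ddots&\ddots&\\&&I&0\end{bmatrix},\quad
\bfe=\begin{bmatrix}I\\0\\\vdots\\0\end{bmatrix}.
\]
The first block row of $\exp(\sigma\cB)$ is $[E_0(\sigma),\dots,E_m(\sigma)]$, and the blocks of $\cC^k\bfe$ are $G_k,\dots,G_{k-m}$. Hence $K_m(k\tau+\sigma)=\bfe^T\exp(\sigma\cB)\cC^k\bfe$ for $k\ge0$.

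\begin{lemma}\label{lem:action}
Suppose that $\sum_k\|G_k\|<\infty$, and let $0\le t\le\tau$. Put
\[
Y(t)=\int_0^t\exp(\sigma\cB^T)\,\bfe\,(R_+\bfe^T+R_-\bfe^T\cB)\exp(\sigma\cB)\,d\sigma .
\]
Then $P_{K_m}(R;t)=-\bfe^TS\bfe$, where $S$ is the unique solution of the Stein equation
\begin{equation}\label{eq:stein}
S-\cC^TS\cC=Y(\tau-t)\exp(t\cB)+\exp((\tau-t)\cB^T)Y(t)\,\cC .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be the right-hand side of \eqref{eq:stein}. Splitting the interval $[k\tau,(k+1)\tau]$ at $(k+1)\tau-t$, we find that its contribution to the integral in \eqref{eq:P} is $(\cC^k\bfe)^TQ\,\cC^k\bfe$. The matrix $[\bfe,\cC\bfe,\dots,\cC^m\bfe]$ is block triangular with identity diagonal blocks, so $\cC^k\bfe\to0$ implies $\cC^k\to0$. Hence \eqref{eq:stein} has the unique solution $\sum_{k\ge0}(\cC^k)^TQ\,\cC^k$.
\end{proof}

Integrals of the form $Y(t)=\int_0^t\exp(\sigma B^*)V\exp(\sigma B)\,d\sigma$ satisfy \cite{VL}
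\begin{equation}\label{eq:VL}
\begin{gathered}
\exp\left(t\begin{bmatrix}-B^*&V\\0&B\end{bmatrix}\right)
=\begin{bmatrix}\exp(-tB^*)&\exp(-tB^*)Y(t)\\0&\exp(tB)\end{bmatrix},\\
Y(2t)=Y(t)+\exp(tB^*)Y(t)\exp(tB).
\end{gathered}
\end{equation}
After normalizing $V$, we use the first identity at a time $2^{-k}t\le1/\|B\|$ and then double $k$ times. The action of $P_m$ therefore costs
\[
O\bigl((m+1)^3n^3\log(2+\tau\|A_0\|+\tau\|A_1\|)\bigr)
\]
operations.

\subsection{Quality of the preconditioner}\label{sec:quality}
The error is governed by the quantity
\[
\delta_m=\int_0^\tau\|A_1E_m(\sigma)\|\,d\sigma .
\]

\begin{theorem}[Quality of the preconditioner of order $m$]\label{thm:main}
Assume \eqref{eq:stab}, and let $\beta,\gamma,\kappa$ be given by \eqref{eq:const}. Then $\delta_m\le\beta^{m+1}/(m+1)!$. If $\gamma\delta_m\le1/2$, then $\sum_k\|G_k\|\le2\gamma$, so that $P_m$ is defined, and the following hold.
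\begin{enumerate}
\item[(a)] For every $c\ne0$ and every $X\ne0$,
\[
\frac{\|P_m(L_c(X))-X\|_F}{\|X\|_F}\le6\kappa\gamma\delta_m\le6\kappa\gamma\,\frac{\beta^{m+1}}{(m+1)!}.
\]
\item[(b)] For every symmetric $W$, the solution $U$ of \eqref{eq:dlyap} satisfies
\[
\sup_{t\ge0}\|P_{K_m}(-W;t)-U(t)\|_F\le6\gamma\delta_m\|U\|_\infty\le6\gamma\,\frac{\beta^{m+1}}{(m+1)!}\|U\|_\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Induction in \eqref{eq:E} gives $\|E_m(\sigma)\|\le\mu^{m+1}(\sigma\|A_1\|)^m/m!$ on $[0,\tau]$, and the bound on $\delta_m$ follows by integration.

Next we compute the defect $\rho$ of $K_m$. Since $E_0'=A_0E_0$ and $E_j'=A_0E_j+A_1E_{j-1}$ for $j\ge1$, we have, for $t=k\tau+\sigma$ with $0<\sigma<\tau$,
\[
K_m'(t)-A_0K_m(t)=A_1\sum_{j=0}^{m-1}E_j(\sigma)G_{k-1-j}.
\]
The sum is $K_m(t-\tau)$ without its last term. Thus
\begin{equation}\label{eq:rho}
\rho(k\tau+\sigma)=A_1E_m(\sigma)G_{k-m-1}.
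\end{equation}

The variation-of-constants formula gives $K_m=K-K*\rho$. This holds on every bounded interval and does not require any decay of $K_m$. At $t=k\tau$ it reads
\[
G_k=K(k\tau)-\sum_{l=0}^{k-1}\int_0^\tau K((k-l)\tau-\sigma)A_1E_m(\sigma)\,d\sigma\;G_{l-m-1}.
\]
By \eqref{eq:stab}, $\sum_{j\ge0}\|K(j\tau+\theta)\|\le\gamma$ for all $\theta\ge0$. Taking norms and summing over $0\le k\le N$, we obtain
\[
\sum_{k=0}^N\|G_k\|\le\gamma+\gamma\delta_m\sum_{k=0}^N\|G_k\| .
\]
If $\gamma\delta_m\le1/2$, it follows that $\sum_k\|G_k\|\le2\gamma$, and $K_m$ is admissible. From \eqref{eq:rho} we get $\|\rho\|_1\le2\gamma\delta_m\le1$, whence
\[
(1+\|\rho\|_1)^2-1\le3\|\rho\|_1\le6\gamma\delta_m .
\]
Part (a) now follows from \eqref{eq:errorbound} at $t=h$ together with \eqref{eq:kappa}. Part (b) follows from \eqref{eq:errorbound} with $X=L_c^{-1}(-W)$ and Corollary~\ref{cor:inv}.
\end{proof}

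For a fixed Hurwitz matrix $A_0$, the constants $M$ and $\alpha$ can be chosen uniformly as $A_1\to0$, by Lemma~\ref{lem:stab}. Part (a) is then $O(\|A_1\|^{m+1})$, and \eqref{eq:old} is the case $m=0$. For a delay term of any size we have the following consequence.

\begin{corollary}[Convergence of GMRES]\label{cor:gmres}
Assume \eqref{eq:stab}, let $0<q<1$, and let
\[
m+1\ge\max\{e^2\beta,\ \log(6\kappa\gamma/q)\}.
\]
Then the residuals of GMRES applied to $P_m(L_c(X))=P_m(-W)$ satisfy $\|r_k\|_F\le q^k\|r_0\|_F$. In particular, an order $m=O(\beta+\tau\omega+\log(2\gamma/q))$ is sufficient.
\end{corollary}
\begin{proof}
We have $\delta_m\le(e\beta/(m+1))^{m+1}\le e^{-(m+1)}\le q/(6\kappa\gamma)$. Since $\kappa\ge1$, Theorem~\ref{thm:main} applies and gives $\|I-P_mL_c\|\le q$. Now use the residual polynomial $(1-z)^k$. The last claim follows from $M\le\gamma$ and $\tau\|A_1\|\le\beta$.
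\end{proof}

\subsection{The T-Sylvester preconditioner}\label{sec:tsylv}
We now examine what can be achieved with the original preconditioner. Setting $A_1=0$ in \eqref{eq:Z} and \eqref{eq:L} gives
\[
\tilde L_c(X)=T(X\exp(-hA_0)),\qquad T(Y)=(A_0^T+cI)Y+Y^T(A_0-cI).
\]
Let $\cL(Y)=A_0^TY+YA_0$. This operator is invertible exactly when no two eigenvalues of $A_0$ add up to zero. In that case, separating symmetric and antisymmetric parts gives
\begin{equation}\label{eq:Tinv}
T^{-1}(R)=\tfrac12R_-+\cL^{-1}\bigl(R_+-\tfrac12(A_0^TR_--R_-A_0)\bigr).
\end{equation}
The T-Sylvester equation, which dominates the timings in \cite{JP}, thus reduces to one ordinary Lyapunov equation.

\begin{theorem}[Order zero]\label{thm:zero}
\leavevmode
\begin{enumerate}
\item[(a)] If $\cL$ is invertible, then $\tilde L_c^{-1}L_c$ does not depend on $c$, and
\[
\|\tilde L_c^{-1}L_c-I\|\le\mu\,(h+2\|\cL^{-1}\|)\exp\bigl(h(\omega+\|A_1\|)\bigr)\,\|A_1\| .
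\]
\item[(b)] If both $K(t)$ and $\exp(tA_0)$ satisfy the bound \eqref{eq:stab}, then the condition number of $\tilde L_c^{-1}L_c$ is at most $\kappa^2(1+M\|A_1\|/\alpha)^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $L_c(X)=T(Z_2(h))+V$, where $V=Z_1(h)^TA_1+A_1^TZ_1(h)$ is symmetric. By \eqref{eq:Tinv}, $T^{-1}(V)=\cL^{-1}(V)$, and so
\begin{equation}\label{eq:zero1}
\tilde L_c^{-1}(L_c(X))=\bigl(Z_2(h)+\cL^{-1}(V)\bigr)\exp(hA_0).
\end{equation}
The derivative of $Z_2(t)\exp(tA_0)$ is $-Z_1(t)^TA_1\exp(tA_0)$. Hence
\begin{equation}\label{eq:zero2}
\tilde L_c^{-1}(L_c(X))-X=-\int_0^hZ_1(t)^TA_1\exp(tA_0)\,dt+\cL^{-1}(V)\exp(hA_0).
\end{equation}
It remains to bound $Z_1$ by Lemma~\ref{lem:growth}.

(b) The defect of $K_0$ is $A_1K_0(t-\tau)$, whose $L^1$-norm is at most $M\|A_1\|/\alpha$. Since $\kappa\ge1$, \eqref{eq:errorbound} and \eqref{eq:kappa} give $\|\tilde L_c^{-1}L_c\|\le\kappa(1+M\|A_1\|/\alpha)^2$. Now exchange the roles of the two systems. With respect to $\dot x=A_0x$, the function $K$ is admissible with defect $-A_1K(t-\tau)$, and \eqref{eq:kappa} holds with a constant not exceeding $\kappa$. So $\|L_c^{-1}\tilde L_c\|$ obeys the same bound.
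\end{proof}

Part (a) gives \eqref{eq:old} with an explicit constant and without assuming stability. Part (b) bounds the convergence rate of conjugate gradients on the normal equations, for $A_1$ of any size. It does not help GMRES, as the next theorem shows. The proof reproduces the familiar stagnation caused by eigenvalues at the roots of unity \cite{NRT}.

\begin{theorem}[Stagnation]\label{thm:stag}
For every $\tau>0$ there is an $a>0$ with the following property. For each even $n$ there are a matrix $A_1$ with $\|A_1\|\le a/2$ and an orthogonal projector $W$ such that, with $A_0=-aI$, GMRES applied to $\tilde L_c^{-1}(L_c(X))=\tilde L_c^{-1}(-W)$ from the initial guess zero has residuals
\[
\|r_k\|_F\ge\|r_0\|_F/\sqrt2\qquad\text{for all }k<n/2 .
\]
These systems satisfy \eqref{eq:stab} with $M=1$ and with $\alpha$ independent of $n$.
\end{theorem}
\begin{proof}
Let $A_0=-aI$, and suppose that $A_1v=bv$ for a complex vector $v$. Put $f(X)=v^TXv$, without conjugation, so that $f(X^T)=f(X)$. By \eqref{eq:Z}, the functions $z_i=f(Z_i)$ satisfy $z_1'=-az_1+bz_2$ and $z_2'=-bz_1+az_2$. With $\nu^2=a^2-b^2$ this gives $z_i(h)=\zeta_if(X)$, where
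\[
\zeta_1=\cosh(\nu h)-(a-b)\frac{\sinh(\nu h)}{\nu},\qquad
\zeta_2=\cosh(\nu h)+(a-b)\frac{\sinh(\nu h)}{\nu}.
\]
Since $\cL=-2aI$, formula \eqref{eq:zero1} yields
\begin{equation}\label{eq:psi}
f\bigl(\tilde L_c^{-1}(L_c(X))\bigr)=\psi(b)f(X),\qquad
\psi(b)=\exp(-ah)\Bigl(\zeta_2-\frac ba\,\zeta_1\Bigr).
\end{equation}
The function $\psi$ is entire.

We claim that, for large $a$, it takes every value of modulus one in the disk $|b|\le a/2$. Substitute $b=\sqrt{2au/h}$, with $\operatorname{Im}u>0$, $|u|\le11$ and the principal square root. As $a\to\infty$ we have, uniformly in $u$,
\[
\nu h=ah-u+O(1/a),\qquad (a-b)/\nu\to1,\qquad b/a\to0 .
\]
Therefore $\psi(b)\to\exp(-u)$ uniformly. For $\pi\le\theta\le3\pi$, the disk $|u-i\theta|\le1$ lies in the region considered, and on its boundary
\[
|\exp(-u)-\exp(-i\theta)|\ge\min_{|y|=1}|\exp(y)-1|>0 .
\]
By Rouch\'e's theorem, there is one $a$ such that $\psi$ takes the value $\exp(-i\theta)$ in that disk for every such $\theta$. We may also require $\sqrt{22a/h}\le a/2$. This proves the claim, and we fix this $a$.

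Let $n=2N$. Choose $b_1,\dots,b_N$ with $|b_j|\le a/2$ such that the numbers $\psi(b_j)$ are the $N$-th roots of unity. Let $A_1$ and $W$ be block diagonal, with $j$-th blocks
\[
\begin{bmatrix}\operatorname{Re}b_j&-\operatorname{Im}b_j\\ \operatorname{Im}b_j&\operatorname{Re}b_j\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
respectively. The vector $v_j=(e_{2j-1}-ie_{2j})/\sqrt2$ is an eigenvector of $A_1$ for $b_j$. The corresponding functionals satisfy $f_j(W)=1/2$, and $\|X\|_F^2\ge2\sum_j|f_j(X)|^2$ for real $X$.

The initial residual is a multiple of $W$. If $\varphi$ is a real polynomial of degree less than $N$ with $\varphi(0)=1$, then \eqref{eq:psi} and the discrete Parseval identity give
\[
\|\varphi(\tilde L_c^{-1}L_c)W\|_F^2\ge\frac12\sum_{j=1}^N|\varphi(\psi(b_j))|^2\ge\frac N2=\frac12\|W\|_F^2 .
\]
This is the residual bound. The stability claim follows from Lemma~\ref{lem:stab}.
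\end{proof}

All the constants in \eqref{eq:const} are bounded independently of $n$ on this family. By Corollary~\ref{cor:gmres}, a single order $m$ gives $\|r_k\|_F\le2^{-k}\|r_0\|_F$ for all $n$.

\subsection{Direct solution and commensurate delays}\label{sec:direct}
The bound in Theorem~\ref{thm:main}(b) contains neither $\omega$ nor $\|A_0\|$. Together with Lemma~\ref{lem:action}, it gives a direct method which reaches the relative accuracy $\varepsilon$ with $m=O(\beta+\log(2\gamma/\varepsilon))$, however stiff $A_0$ is. If $\beta$ and $\gamma$ are fixed, then $m=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ as $\varepsilon\to0$.

The norm of $A_1$ can be eliminated as well when $\exp(tA_0)$ is smoothing. By \eqref{eq:E}, $A_1E_m$ is the $(m+1)$-fold convolution of $A_1\exp(tA_0)$ with itself. Hence a bound $\|A_1\exp(tA_0)\|\le bt^{-1/2}$ on $(0,\tau]$ implies
\[
\delta_m\le\frac{(b\sqrt{\pi\tau})^{m+1}}{\Gamma((m+3)/2)} .
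\]

The cost in Section~\ref{sec:action} is cubic in $m$. For the direct method it can be made almost linear, by using interpolation instead of truncation. The same argument covers the system
\begin{equation}\label{eq:comm}
\dot x(t)=\sum_{j=0}^pA_jx(t-j\tau),
\end{equation}
whose delay Lyapunov matrix is again \eqref{eq:Uint} \cite{Kha}. A method for \eqref{eq:comm} that keeps the matrices of size about $n$ is raised as an open direction in \cite[Section~5]{JP}.

\begin{theorem}[Cost for commensurate delays]\label{thm:cost}
Suppose that the fundamental matrix of \eqref{eq:comm} satisfies \eqref{eq:stab} with given $M$ and $\alpha$, where $\alpha$ is decreased if necessary so that $\alpha p\tau\le1$. For $0<\varepsilon\le1/e$ put
\[
\beta=\mu\tau\sum_{j=1}^p\|A_j\|,\qquad
\Lambda=\beta+\log\frac{M}{\alpha\tau\varepsilon},\qquad
\ell=\log\Bigl(2+\tau\|A_0\|+\frac{\Lambda}{\alpha\tau}\Bigr).
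\]
For any $t\in[0,p\tau]$, a matrix $\tilde U$ with $\|\tilde U-U(t)\|\le\varepsilon\tau\|W\|$ can be computed in
\[
O\bigl(p\,\Lambda\,\ell\,n^2(n+\ell)\bigr)
\]
operations. The algorithm uses only fast Fourier transforms and operations on matrices of order at most $2n$.
\end{theorem}

The proof is given in \ref{app:cost}. For comparison, the matrix exponential formula works with a dense matrix of order $2pn^2$.

\section{Examples}\label{sec:ex}
\subsection{Two small examples}
The first example shows that the exponent and the factorial in Theorem~\ref{thm:main} are sharp. Let $n=1$, $A_0=-a$ and $A_1=b$, with $0<b<a$. The system is stable by Lemma~\ref{lem:stab}, and $\beta=b\tau$. Here $E_j(\sigma)=(b\sigma)^j\exp(-a\sigma)/j!$, so $K_m\ge0$ and $\rho\ge0$. Moreover $K(t)\ge\exp(-at)$ for $t\ge0$.

From $K-K_m=K*\rho$ we get $K_m\le K$, so every $K_m$ is admissible. Keeping only the interval $k=m+1$ in \eqref{eq:rho}, we also get
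\[
K(t)-K_m(t)\ge\exp\bigl(-a(t-(m+1)\tau)\bigr)\frac{\beta^{m+1}}{(m+1)!},\qquad t\ge(m+2)\tau .
\]
Let $J=\int_0^\infty K(\sigma)K(\sigma+h)\,d\sigma$, and let $J_m$ be the same integral for $K_m$. Then $P_mL_c=J_m/J$ and $J-J_m\ge\int_0^\infty K(\sigma)(K-K_m)(\sigma+h)\,d\sigma$. Restricting this integral to $\sigma\ge(m+2)\tau$ gives
\[
1-P_mL_c\ge\frac{\exp(-5a\tau/2)}{2aJ}\cdot\frac{(\beta\exp(-a\tau))^{m+1}}{(m+1)!}.
\]
The first factor does not depend on $m$, and it has a positive limit as $b\to0$.

The second example shows that the rate $\exp(h\omega)$ in Theorem~\ref{thm:zero}(a) cannot be lowered. Let
\[
A_0=\diag(-1,-\lambda),\qquad A_1=be_2e_1^T,\qquad X=e_2e_2^T,
\]
with $\lambda\ge1$ and $0<b<1$. Then $\omega=\lambda$, while $\mu$, $\|\cL^{-1}\|$, $M$ and $\alpha$ can be taken independent of $\lambda$. From \eqref{eq:Z}, the $(2,2)$ entry of $Z_2$ is $\exp(\lambda t)$, and the $(2,1)$ entry of $Z_1$ is
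\[
y(t)=b\,\frac{\exp(\lambda t)-\exp(-t)}{\lambda+1}\ge0 .
\]
The $(1,1)$ entry of \eqref{eq:zero2} equals $-b\int_0^hy(t)\exp(-t)\,dt-b\,y(h)\exp(-h)$. Hence
\[
\|\tilde L_c^{-1}L_c-I\|\ge b^2\exp(-h)\,\frac{\exp(h\omega)-\exp(-h)}{\omega+1}.
\]
This is consistent with the poor performance reported in \cite{JP} for matrices $A_0$ with very negative eigenvalues.

\subsection{A large-scale example}
The main test problem of \cite{JP} is a damped wave equation on the unit square with a delayed first-order term. Its matrices are
\[
A_0=\begin{bmatrix}0&I\\-\Omega^2&-I\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0\\ \diag(F)(I\otimes D_x)&0\end{bmatrix}.
\]
Here $\Omega$ is the positive definite square root of $-(I\otimes D_{xx}+D_{yy}\otimes I)$. The matrices $D_{xx}$, $D_{yy}$ and $D_x$ are the central second and first difference matrices with Dirichlet conditions, and the entries of $F$ are bounded in modulus by a parameter $f_0$. Since $\|A_0\|$ is unbounded under refinement, the constant in \cite{JP} is unbounded too.

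We pass to energy coordinates, with $\Theta=\diag(\Omega,I)$. Replacing $A_i$ by $\Theta A_i\Theta^{-1}$ conjugates $L_c$ and $P_m$ by the map $X\mapsto\Theta^{-T}X\Theta^{-1}$. It therefore only changes the inner product used in GMRES. The new matrices are
\[
A_0=\begin{bmatrix}0&\Omega\\-\Omega&-I\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0\\ \diag(F)(I\otimes D_x)\Omega^{-1}&0\end{bmatrix}.
\]
The symmetric part of $A_0$ is $\diag(0,-I)$, so $\omega=\mu=1$. A central difference is the mean of two adjacent forward differences, which gives $\|D_xv\|^2\le-v^TD_{xx}v$. Hence $\|A_1\|\le f_0$.

For a step size $h_x\le1/2$, the smallest eigenvalue of $-D_{xx}$ is $4h_x^{-2}\sin^2(\pi h_x/2)\ge8$, and the same holds for $-D_{yy}$. Every eigenvalue $\lambda$ of $\Omega$ is therefore at least $4$. Along the solutions of $\dot x=\lambda y$, $\dot y=-\lambda x-y$, the form $V=x^2+y^2+xy/\lambda$ satisfies $\dot V=-V$, and it lies between $\frac78(x^2+y^2)$ and $\frac98(x^2+y^2)$. Thus
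\[
\|\exp(tA_0)\|^2\le\tfrac97\exp(-t),\qquad \|\cL^{-1}\|\le\int_0^\infty\|\exp(tA_0)\|^2\,dt\le\tfrac97 .
\]
Theorem~\ref{thm:zero}(a) now gives, on every grid and for every $f_0$,
\[
\|\tilde L_c^{-1}L_c-I\|\le\Bigl(\frac\tau2+\frac{18}7\Bigr)f_0\exp\bigl(\tau(1+f_0)/2\bigr).
\]
For small $f_0$, this proves that the method of \cite{JP} converges at a grid-independent rate in the energy inner product.

For arbitrary $f_0$, suppose that the discretized systems satisfy \eqref{eq:stab} with $M$ and $\alpha$ independent of the grid. Since $\beta\le\tau f_0$ and $\omega=1$, Corollary~\ref{cor:gmres} shows that any prescribed convergence factor is attained on all grids with one order $m$. By Lemma~\ref{lem:stab}, the stability assumption holds for every $\tau$ if $f_0<\sqrt7/6$. We have not verified it for the value $f_0=5$ used in the simulations of \cite{JP}.

\section{Concluding remarks and outlook}
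The T-Sylvester preconditioner is the first member of a sequence whose error decays factorially for every exponentially stable system. The higher orders are needed for GMRES, since order zero can stagnate for a number of steps proportional to $n$.

The bound for $P_mL_c$ still contains the factor $\exp(h\omega)$. It enters only through \eqref{eq:kappa}, that is, through the backward integration in the definition of $L_c$. For parabolic problems the direct methods of Section~\ref{sec:direct}, which never evaluate $L_c$, are therefore the natural choice.

Our results concern exact arithmetic and dense matrices. Rounding errors, in particular in the structured doubling of \ref{app:cost}, remain to be studied. Other open directions are low-rank versions for sparse coefficients, unstable systems for which \eqref{eq:dlyap} is uniquely solvable, and incommensurate delays.

\appendix
\section{Technical bounds}\label{app:tech}
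\begin{lemma}\label{lem:growth}
The solutions of \eqref{eq:Z} satisfy
\[
\|Z_i(t)\|_F\le\exp(t(\omega+\|A_1\|))\|X\|_F,\qquad t\ge0,\quad i=1,2 .
\]
If \eqref{eq:stab} holds, then $U_X$ decays exponentially and satisfies \eqref{eq:kappa}.
\end{lemma}
\begin{proof}
We have $\|\exp(tA_0)\|\le\exp(\omega|t|)$ for all real $t$. By variation of constants, $z(t)=\max_i\|Z_i(t)\|_F$ satisfies
\[
z(t)\le\exp(\omega t)\|X\|_F+\|A_1\|\int_0^t\exp(\omega(t-\sigma))z(\sigma)\,d\sigma .
\]
Gronwall's inequality gives the first claim. In particular, $\|U_X(t)\|_F\le\exp(h(\omega+\|A_1\|))\|X\|_F$ on $[-\tau,\tau]$. For $t\ge0$, the solution of \eqref{eq:dde} is
\[
U_X(t)=U_0K(t)+\int_0^\tau U_X(\sigma-\tau)A_1K(t-\sigma)\,d\sigma .
\]
The remaining claims follow from \eqref{eq:stab} and \eqref{eq:sym}.
\end{proof}

\begin{lemma}\label{lem:stab}
Suppose that $\|\exp(tA_0)\|\le M\exp(-\alpha_0t)$ for $t\ge0$. If $0<\alpha<\alpha_0$ and $M\|A_1\|\exp(\alpha\tau)\le\alpha_0-\alpha$, then \eqref{eq:stab} holds. Such an $\alpha$ exists whenever $M\|A_1\|<\alpha_0$.
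\end{lemma}
\begin{proof}
The bound \eqref{eq:stab} holds for $t\le\tau$. If it holds for $t\le k\tau$, then variation of constants gives, for $t\le(k+1)\tau$,
\begin{align*}
\|K(t)\|&\le M\exp(-\alpha_0t)+M(\alpha_0-\alpha)\int_0^t\exp(-\alpha_0(t-\sigma)-\alpha\sigma)\,d\sigma\\
&=M\exp(-\alpha t).
\end{align*}
The last claim follows by letting $\alpha\to0$ in the hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
Let $r=\exp(\alpha\tau/2)$, so that $r^p<2$. For a Laurent series $F=\sum_kF_kz^k$ with real matrix coefficients, define
\[
|F|=\sum_kr^{|k|}\|F_k\|,\qquad F^\sim(z)=F(1/z)^T .
\]
This norm is submultiplicative, and $|F^\sim|=|F|$.

\medskip\noindent\emph{Step 1: a formula for $U(t)$.}
Let $A(z)=\sum_{j=0}^pA_jz^j$ and $E(\sigma)=\exp(\sigma A(z))$ for $0\le\sigma\le\tau$. Expand $E(\sigma)$ by the recursion \eqref{eq:E}, with $A(z)-A_0$ in place of $A_1$. The $i$-th term is a polynomial of degree at most $pi$ and norm at most $\mu(2\beta)^i/i!$. Put $B=\mu\exp(4\beta)$. For every $m$, both $E(\sigma)$ and the sum of the terms with $i\le m$ have norm at most $B$, and their difference has norm at most $2^{-m}B$.

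The series $\mathcal K(\sigma)=\sum_{k\ge0}K(k\tau+\sigma)z^k$ satisfies $\mathcal K'=A(z)\mathcal K$ and $\mathcal K(0)=I+z\mathcal K(\tau)$. Hence $\mathcal K(\sigma)=E(\sigma)G$, where $G=\mathcal K(0)=(I-zE(\tau))^{-1}$. By \eqref{eq:stab} and $\alpha\tau\le1$,
\[
|G|\le\frac{M}{1-\exp(-\alpha\tau/2)}\le g:=\frac{3M}{\alpha\tau}.
\]
Write $t=l\tau+\theta$ with $0\le l<p$ and $0\le\theta\le\tau$. Splitting \eqref{eq:Uint} into intervals of length $\tau$ shows that $U(t)$ is the constant coefficient of $G^\sim QG$, where
\[
Q=z^{-l}\int_0^{\tau-\theta}E(\sigma)^\sim WE(\sigma+\theta)\,d\sigma
+z^{-l-1}\int_{\tau-\theta}^{\tau}E(\sigma)^\sim WE(\sigma+\theta-\tau)\,d\sigma .
\]
With $w=\tau\|W\|$ we have $|Q|\le2wB^2$.

\medskip\noindent\emph{Step 2: interpolation.}
Let $m$ be the least integer with $2^m\ge160g^3B^3/\varepsilon$, and let $d=p(m+1)$. Then $d=O(p\Lambda)$. By Step~1, $Q$ is within $4wB^22^{-m}$ of a Laurent polynomial with exponents in $[-d,d]$.

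Let $\tilde Q=\sum_{|k|\le d}\tilde Q_kz^k$ interpolate $Q$ at the $(2d+1)$-th roots of unity. Let $\tilde E=\sum_{k=0}^d\tilde E_kz^k$ interpolate $E(\tau)$ at the $(d+1)$-th roots of unity. Each interpolation reduces the exponents modulo the number of nodes, without increasing their absolute values. It is therefore a projection of norm one, and
\[
|\tilde Q|\le2wB^2,\qquad|Q-\tilde Q|\le8wB^22^{-m},\qquad|z(E(\tau)-\tilde E)|\le4B2^{-m}.
\]
Since $8gB2^{-m}\le1$, a Neumann series shows that $\tilde G=(I-z\tilde E)^{-1}=\sum_{k\ge0}\tilde G_kz^k$ satisfies $|\tilde G|\le2g$ and $|\tilde G-G|\le8g^2B2^{-m}$. Consequently,
\begin{align*}
|G^\sim QG-\tilde G^\sim\tilde Q\tilde G|
&\le|Q|\,(|G|+|\tilde G|)\,|G-\tilde G|+|\tilde G|^2|Q-\tilde Q|\\
&\le80wg^3B^32^{-m}\le\varepsilon w/2 .
\end{align*}

For $|z|=1$ we have $E(\sigma)^\sim=\exp(\sigma A(z)^*)$ and $\tau\|A(z)\|\le\tau\|A_0\|+\beta$. So the value of $Q$ or of $E(\tau)$ at a node is obtained from \eqref{eq:VL} in $O(\ell n^3)$ operations. The values of $A(z)$ and the coefficients of the interpolants are computed by fast Fourier transforms. This step costs $O(d\ell n^3+n^2d\log d)$.

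\medskip\noindent\emph{Step 3: truncation.}
The constant coefficient of $\tilde G^\sim\tilde Q\tilde G$ is $\sum_{i,j\ge0}\tilde G_i^T\tilde Q_{i-j}\tilde G_j$. The terms with $\max(i,j)\ge N$ contribute at most $r^{-N}|\tilde G|^2|\tilde Q|\le8wg^2B^2r^{-N}$. This is at most $\varepsilon w/2$ for a power of two $N=O(\Lambda/(\alpha\tau))$. We let $\tilde U$ be the sum of the remaining terms, so that $\|\tilde U-U(t)\|\le\varepsilon w$.

From now on, a block vector has $d+1$ blocks of size $n\times n$. Let $\Sigma$ be the block down-shift, let $\bfe$ be the first block unit vector, and put
\[
v^T=[\tilde E_0,\dots,\tilde E_d],\qquad \cC=\Sigma+\bfe v^T .
\]
The blocks of $\cC^k\bfe$ are $\tilde G_k,\dots,\tilde G_{k-d}$, where $\tilde G_j=0$ for $j<0$. Let $\cQ$ have first block row $\tilde Q_0,\tilde Q_1,\dots,\tilde Q_d$, first block column $\tilde Q_0,\tilde Q_{-1},\dots,\tilde Q_{-d}$, and zeros elsewhere. Grouping the terms by $\max(i,j)$ gives
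\[
\tilde U=\bfe^TS_N\bfe,\qquad S_k=\sum_{i=0}^{k-1}(\cC^i)^T\cQ\,\cC^i .
\]

\medskip\noindent\emph{Step 4: doubling.}
For block vectors $x,y$, the solution of $X-\Sigma X\Sigma^T=xy^T$ is
\[
X=[x,\Sigma x,\dots,\Sigma^dx]\,[y,\Sigma y,\dots,\Sigma^dy]^T,
\]
a product of two block Toeplitz matrices. With $\Sigma$ and $\Sigma^T$ exchanged, it is a product of two block Hankel matrices. In both cases $X$ and $X^T$ can be applied to a block vector in $O(dn^3+n^2d\log d)$ operations, by fast Fourier transforms. The same holds if $xy^T$ is replaced by a sum of boundedly many such products.

Now $\cC\cC^k=\cC^k\cC$ and $\Sigma\Sigma^T=I-\bfe\bfe^T$ give
\[
\cC^k-\Sigma\,\cC^k\Sigma^T=(\cC^k\bfe)(\bfe^T-v^T\Sigma^T)+\bfe\,(v^T\cC^k)\Sigma^T .
\]
Similarly, $S_k-\cC^TS_k\cC=\cQ-(\cC^k)^T\cQ\,\cC^k$ gives
\[
S_k-\Sigma^TS_k\Sigma=\cQ-(\cC^k)^T\cQ\,\cC^k+\Sigma^T(S_k\bfe)v^T+v(\bfe^TS_k)\,\cC .
\]
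Since $\cQ$ is a sum of two products $xy^T$, the last right-hand side is a sum of six.

Suppose that $\cC^k\bfe$, $v^T\cC^k$, $S_k\bfe$ and $\bfe^TS_k$ are known. The first identity lets us apply $\cC^k$ and its transpose at the cost stated above. We can then form the six products in the second identity, and apply $S_k$ and its transpose at the same cost. The relations
\[
\cC^{2k}=\cC^k\cC^k,\qquad S_{2k}=S_k+(\cC^k)^TS_k\cC^k
\]
yield the same four quantities for $2k$ with a bounded number of such applications. Starting from $k=1$, we reach $\tilde U$ after $\log_2N=O(\ell)$ doublings.

Finally, $p\le1/(\alpha\tau)$ implies $\log d=O(\ell)$. The total cost is $O(d\ell n^2(n+\ell))$, as claimed. \qed

\end{document}
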